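# The Reach of a Deleted Null Region: A Sharp Bias Transition for the Oracle Spline Estimator in a Circular Functional Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the coefficient function of a functional linear model vanishes on a sub-region, the usual benchmark is the oracle estimator: the least squares spline fit with the B-splines of the null region deleted. We ask how far from the null region this deletion is felt. We consider $k$ evenly spaced knots, one null interval, and a periodic stationary Gaussian predictor with eigenvalues $\exp(-2\alpha|j|^\gamma)$, $0<\gamma<1$. The fit that keeps all periodic B-splines attains the minimax rate over Sobolev balls. The oracle behaves very differently. Suppose the coefficient function leaves zero like a power other than the spline degree at one boundary, and is flatter at the other. Then no choice of $k$ makes the oracle consistent in integrated absolute error. Its bias diverges in a layer of width proportional to $k^{2\gamma-1}$, and we find the exact constants in the width and in the logarithmic bias profile. For $\gamma<1/2$, fixed interior points are unharmed. For $\gamma>1/2$, the bias diverges throughout the half of the non-null region next to that boundary. For $\gamma=1/2$, the transition occurs at the distance $2\alpha^2/(3\pi)$.

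*Key words and phrases:* B-spline, functional linear regression, null region, oracle property, orthogonal polynomials on the unit circle.

## 1. Introduction

A functional linear model is easier to interpret when its coefficient function is zero on part of the domain. James, Wang, and Zhu (2009) obtained such estimates by variable selection, and Lin et al. (2017) by a functional SCAD penalty. Zhou, Wang, and Wang (2013) located the null region with the Dantzig selector, placed evenly spaced knots outside it, and refined the fit by group SCAD. Under their conditions, the resulting estimator equals the least squares fit on the retained B-splines with probability tending to one. Their benchmark is the oracle estimator, which knows the null region.

It is natural to assume that deleting B-splines where the coefficient function is zero does no harm. Yet in Study 2 of Zhou, Wang, and Wang (2013), the oracle has a slightly larger integrated error on the non-null region than plain least squares, 0.257 against 0.240. This suggests a question. How much bias does the deletion itself create, and how far from the null region does that bias reach?

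In ordinary nonparametric regression, spline least squares has pointwise bias of the order of the best uniform approximation error (Huang (2003)). Functional regression is an inverse problem. Least squares projection is stable for suitable finitely smoothing operators (Natterer (1977)), but it can diverge (Seidman (1980)). Kindermann (2016) gave abstract convergence criteria, and Ghiglietti et al. (2017) constructed a divergent example in functional regression. The instrumental variables literature excludes divergence by assuming a stability condition (Blundell, Chen, and Kristensen (2007)).

The closest quantitative results concern the Runge phenomenon. Platte and Driscoll (2005) and Platte (2011) studied interpolation with particular analytic kernels by potential theory. Platte, Trefethen, and Kuijlaars (2011) and Adcock, Platte, and Shadrin (2019) showed that fast recovery of analytic functions from evenly spaced samples forces a large worst-case condition number. These results do not cover the predictors considered here, which are infinitely differentiable but not analytic.

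For the circular design of Comte and Johannes (2010), with stretched exponential eigenvalues, we determine both the size and the location of the deletion bias, for fixed coefficient functions with a power-type boundary. Two effects compete. The boundary amplifies the approximation error by a factor whose logarithm is of order $k^\gamma$. The error then decays into the non-null region at an exponential rate of order $k^{1-\gamma}$. The balance gives a transition at $\gamma=1/2$, well before the predictor becomes analytic. To our knowledge, this transition has not been identified before.

The first exponent comes from the geometric mean in the Szegő–Kolmogorov prediction formula. The second comes from a complex zero of the aliased spectrum, in the spirit of Nevai and Totik (1989). We prove the versions needed here, in which the spectral measure is discrete and changes with $k$.

Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses them. Proofs are in Section 5.

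## 2. The Full and the Oracle Estimators

Identify $[0,2\pi)$ with the circle. Let $\langle f,g\rangle=(2\pi)^{-1}\int_0^{2\pi}f\bar g$, and normalize $\|\cdot\|_1$ and $\|\cdot\|_2$ in the same way. We observe $n$ independent copies of $(X,Y)$, where
$$Y=\langle X,\beta\rangle+e .$$
The coefficient function vanishes outside $S=[0,\ell]$, $0<\ell<2\pi$. The complement $\mathcal T$ of $S$ is the null region. For $t\in S$, let $\rho(t)=\min(t,\ell-t)$ be the distance to $\mathcal T$.

**Knots and Basis.** Fix a spline order $q\ge1$, so that the degree is $q-1$. Let $B$ be the cardinal B-spline of order $q$, supported on $[0,q]$.

KB.1 Put knots at the multiples of $\delta=2\pi/k$. Let $B_l(t)=B(t/\delta-l)$, extended periodically, with $l$ taken modulo $k$.

KB.2 Let $L=\lceil \ell/\delta\rceil$ and $d=L-q+1$. The B-splines supported in $[0,L\delta]$ are $B_0,\dots,B_{d-1}$. We take $k\ge k_0$, with $k_0$ large enough that $q\le L<k$.

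**Two Least Squares Fits.** Let $k\le n$.

LS.1 The full estimator $\hat\beta_F$ minimizes $\sum_i(Y_i-\langle X_i,s\rangle)^2$ over $s\in F_k=\operatorname{span}\{B_0,\dots,B_{k-1}\}$.

LS.2 The oracle estimator $\hat\beta_O$ minimizes the same sum over $s\in O_k=\operatorname{span}\{B_0,\dots,B_{d-1}\}$.

**The Deletion Bias.** Let $\Gamma$ be the covariance operator of $X$, and put $\langle f,g\rangle_\Gamma=\langle\Gamma f,g\rangle$. Let $P_F$ and $P_O$ be the projections onto $F_k$ and $O_k$ in this inner product. Under condition $A_1$ below, the two estimators are centered exactly at $P_F\beta$ and $P_O\beta$. Their difference can change sign between knots, so we measure it by
$$D_k(t)=\sup\{|P_O\beta(t')-P_F\beta(t')| : t' \text{ lies in the knot interval containing } t\}.$$

## 3. Asymptotic Properties

We use the following conditions.

$A_1$: $X$ is a centered Gaussian process with $E\{X(t)X(t')\}=\sum_{j\in\mathbb Z}\lambda_je^{ij(t-t')}$, where $\lambda_j=\exp(-2\alpha|j|^\gamma)$, $\alpha>0$, and $0<\gamma<1$. The error $e$ is $N(0,\sigma^2)$, $\sigma>0$, and is independent of $X$.

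$A_2$: $\beta$ is bounded and measurable, and vanishes on $\mathcal T$.

$A_3$: As $t\downarrow0$, $\beta(t)=bt^p+o(t^p)$ and $\beta(\ell-t)=o(t^p)$, where $b\ne0$, $p>0$, and $p\ne q-1$.

Condition $A_3$ allows any finite degree of smoothness. An example is $\beta(t)=t^p(\ell-t)^{p+1}$ on $S$. The value $p=q-1$ is excluded because $\beta$ could then belong to $O_k$.

Let $k_n$ be integers with $k_n\sim2\{(\log n)/(4\alpha)\}^{1/\gamma}$. We first record that the full estimator behaves as expected.

**THEOREM 1.** *Assume $A_1$, and let $\beta$ have $\nu$ square integrable derivatives on the circle, $1\le\nu\le q$. Then*
$$\|P_F\beta-\beta\|_2=O(k^{-\nu}),\qquad \|P_F\beta-\beta\|_\infty=O(k^{1/2-\nu}).$$
*With $k=k_n$, we have $E\|\hat\beta_F-\beta\|_2^2=O\{(\log n)^{-2\nu/\gamma}\}$. The bounds are uniform over Sobolev balls.*

This is the minimax rate over such balls (Cardot and Johannes (2010)). To describe the oracle, define
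$$G_k=\frac{\alpha\gamma}{1+\gamma}\Big(\frac k2\Big)^{\gamma},\qquad W_k=\frac{4\alpha^2\gamma^2}{\pi(1+\gamma)}\Big(\frac k2\Big)^{2\gamma-1}.$$

**THEOREM 2.** *Assume $A_1$ and $A_2$, and let $k\to\infty$.*

*(i) Uniformly in $\beta$ and in $t\in S$,*
$$D_k(t)\le\|\beta\|_1\exp\Big[G_k\Big\{1-\min\Big(\frac{\rho(t)}{W_k},\,1+\frac1\gamma\Big)\Big\}+o(G_k)\Big].$$

*(ii) Assume also $A_3$, and fix $\eta>0$. If*
$$\eta\min(1,W_k)\le t_k\le\min\{\ell/2-\eta,\ (1+1/\gamma-\eta)W_k\},$$
*then the bound in (i) is attained:*
$$\log D_k(t_k)=G_k(1-t_k/W_k)+o(G_k).$$

*(iii) Under $A_3$, $\log\|P_O\beta-\beta\|_1=G_k+o(G_k)$.*

Thus $W_k$ is the width of the layer in which the bias diverges. Neither $G_k$ nor $W_k$ depends on the spline order, on $p$, or on the length of the null region. Table 1 gives the consequences at a fixed point.

**Table 1.** The deletion bias at a fixed point $t$, under $A_1$ and $A_2$. The last two rows also assume $A_3$.

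| Design | Location | Behavior as $k\to\infty$ |
|---|---|---|
| $\gamma<1/2$ | $0<t<\ell$ | $D_k(t)=O(e^{-ck^\gamma})$ for some $c>0$ |
| $\gamma=1/2$ | $\rho(t)>2\alpha^2/(3\pi)$ | $D_k(t)=O(e^{-c\sqrt k})$ for some $c>0$ |
| $\gamma=1/2$ | $0<t<\min\{\ell/2,\,2\alpha^2/(3\pi)\}$ | $\log D_k(t)\sim\{\alpha/3-\pi t/(2\alpha)\}\sqrt{k/2}$ |
| $\gamma>1/2$ | $0<t<\ell/2$ | $\log D_k(t)\sim G_k$ |

**Remark 1.** Divergence is also typical without $A_3$. Let $\beta_0$ be any function satisfying $A_2$, and let $\beta_1$ satisfy $A_2$ and $A_3$. For a given sequence $t_k$ as in (ii), the conclusions of (ii) and (iii) hold for $\beta_0+x\beta_1$ for Lebesgue almost every $x$.

The next theorem concerns the estimator itself. In it, $\hat k\in\{k_0,\dots,n\}$ is any choice of the number of knots. It may depend on the data, as with GCV, AIC, BIC, or RIC, and even on $\beta$.

**THEOREM 3.** *Assume $A_1$ and $A_2$.*

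*(i) Under $A_3$, for each $\epsilon>0$ there is a $c_\epsilon>0$ such that, for all $n\ge k_0$ and all $\hat k$,*
$$\Pr(\|\hat\beta_O-\beta\|_1\ge c_\epsilon)\ge1-\epsilon .$$

*(ii) Assume $A_3$, and let $(\gamma,t)$ be as in one of the last two rows of Table 1. If $\hat k\to\infty$ in probability, then the supremum of $|\hat\beta_O-\beta|$ over the knot interval containing $t$ tends to infinity in probability.*

*(iii) Let $\beta$ be as in Theorem 1, and let $(\gamma,t)$ be as in one of the first two rows of Table 1. With $k=k_n$,*
$$E\{\hat\beta_O(t)-\beta(t)\}^2=O\{(\log n)^{-(2\nu-1)/\gamma}\}.$$

## 4. Discussion

In this model the order of operations matters. Fitting all periodic B-splines and then setting the estimate to zero on $\mathcal T$ keeps the rate of Theorem 1. Deleting the B-splines first is inconsistent under $A_3$. So is any selection procedure that equals $\hat\beta_O$ with probability tending to one.

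There is no conflict with the theorems of Zhou, Wang, and Wang (2013). Their proofs use a condition, $A_8$, that keeps the eigenvalues of $(k/n)Z^TZ$ between two positive constants, where $Z$ is the spline design matrix. That condition fails here. Indeed, $k\sum_lE\langle X,B_l\rangle^2\le E\|X\|_2^2$, so the expected trace stays bounded while the dimension grows. Their simulations motivated our question, but we do not claim that the asymptotics explain those particular numbers.

Our proofs use the exact form of the covariance in $A_1$. We do not treat $\gamma\ge1$, several null intervals, graded knots, or fits with a roughness penalty.

## 5. Proofs

Put
$$N=k/2,\qquad \phi=\alpha N^\gamma,\qquad y=\frac{\pi N}{4\gamma\phi},\qquad M=k-d .$$
Then $G_k=\gamma\phi/(1+\gamma)$, $W_k=G_k/y$, and $y\delta=\pi^2/(4\gamma\phi)$. Both $d$ and $M$ are of order $k$. Both $\phi$ and $y$ are $o(k)$, and $\log k=o(\phi\wedge y)$. The letters $C$ and $c$ denote positive constants that do not depend on $k$. In Lemmas 1–3, all bounds are uniform in the polynomial, the index, and the point involved.

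Write $f_j=\langle f,e^{ij\cdot}\rangle$ and $z_j=e^{ij\delta}$, and let $\sum'$ denote a sum over the residues modulo $k$. Define
$$\mu_j=\int B(x)e^{ij\delta x}dx=\Big(\frac{z_j-1}{ij\delta}\Big)^q,\qquad a_j=\sum_{j'\equiv j\ (\mathrm{mod}\ k)}\lambda_{j'}|\mu_{j'}|^2 ,$$
with $\mu_0=1$. We have $\sum_{j'\equiv j}|\mu_{j'}|^2\le1$, and $|\mu_j|\ge(2/\pi)^q$ for $|j|\le N$. Hence
$$c\lambda_j\le a_j\le\lambda_j=\exp(-2\phi|j/N|^\gamma),\qquad |j|\le N. \tag{1}$$
For $s=\sum_lc_lB_l$, let $\hat c_j=k^{-1}\sum_lc_lz_j^{-l}$. Then $s_j=\hat c_j\bar\mu_j$, and so
$$\|s\|_2^2\le{\sum}'|\hat c_j|^2,\qquad \|s\|_\Gamma^2={\sum}'a_j|\hat c_j|^2,\qquad k\langle s,B_l\rangle_\Gamma={\sum}'a_j\hat c_jz_j^l . \tag{2}$$
By (1) and the Cauchy–Schwarz inequality,
$$\|s\|_\infty\le\max_l|c_l|\le{\sum}'|\hat c_j|\le Ck^{1/2}e^{\phi}\|s\|_\Gamma . \tag{3}$$

**Proof of Theorem 1:** For $f\in L^2$, the normal equations for $P_Ff$ are $a_j\hat c_j=\sum_{j'\equiv j}\lambda_{j'}f_{j'}\mu_{j'}$. Therefore
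$$|\hat c_j|^2\le a_j^{-1}\sum_{j'\equiv j}\lambda_{j'}|f_{j'}|^2\le C\sum_{j'\equiv j}|f_{j'}|^2,$$
which gives
$$\|P_Ff\|_2\le C\|f\|_2,\qquad \|P_Ff\|_\infty\le Ck^{1/2}\|f\|_2 . \tag{4}$$
Spline quasi-interpolation (Schumaker (2007)) provides $s\in F_k$ with
$$\|\beta-s\|_2+k^{-1/2}\|\beta-s\|_\infty\le Ck^{-\nu}\|\beta^{(\nu)}\|_2 .$$
Applying (4) to $f=\beta-s$ proves the bias bounds.

Now let $P$ be $P_F$ or $P_O$, with corresponding estimator $\hat\beta$ and design matrix $Z$. The residual $e+\langle X,\beta-P\beta\rangle$ is jointly Gaussian with the regressors and uncorrelated with them, hence independent of them. Thus, given $Z$, the spline $\hat\beta-P\beta$ is centered Gaussian.

Let $\Sigma$ be the covariance matrix of the regressors and $d'$ its dimension. The inverse Wishart formula gives $E(Z^TZ)^{-1}=\Sigma^{-1}/(n-d'-1)$. With (3), this yields
$$\sup_tE\{\hat\beta(t)-P\beta(t)\}^2\le C(\sigma^2+\|\beta\|_\Gamma^2)\,ke^{2\phi}/n,\qquad k+1\le n/2 . \tag{5}$$
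For $k=k_n$ the right side is $n^{-1/2+o(1)}$. Theorem 1 is proved. □

**Reduction to polynomials.** Let $R_k$ be the $\Gamma$-orthogonal complement of $O_k$ in $F_k$. Then $P_F\beta-P_O\beta$ is the projection of $\beta$ onto $R_k$. To $s\in R_k$ attach the polynomial
$$V(z)=k\sum_{m=0}^{M-1}\langle s,B_{-1-m}\rangle_\Gamma\,z^m .$$
Inverting the last identity in (2) gives $a_j\hat c_j=k^{-1}z_jV(z_j)$. Hence $s\mapsto V$ is an isometry from $R_k$ onto the space $\mathcal P$ of real polynomials of degree less than $M$, with norm
$$\|V\|_a^2=k^{-2}{\sum}'|V(z_j)|^2/a_j .$$
The $l$th B-spline coefficient of $s$ is
$$\Lambda_l(V)=k^{-1}{\sum}'z_j^{l+1}V(z_j)/a_j .$$
Write $u_V=\Gamma s$, and let $V_l\in\mathcal P$ be the Riesz representer of $\Lambda_l$. Then
$$\text{the $l$th coefficient of } P_F\beta-P_O\beta \text{ equals } \langle\beta,u_{V_l}\rangle. \tag{6}$$
The reversal $V^*(z)=z^{M-1}V(1/z)$ preserves $\|\cdot\|_a$.

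Let $h$ be analytic in the unit disc, real at $0$, with $\operatorname{Re}h(e^{i\theta})=|\theta/\pi|^\gamma$ for $|\theta|\le\pi$. Then $\operatorname{Re}h$ is continuous on the closed disc, $h$ has real Taylor coefficients, and $h(0)=1/(1+\gamma)$.

The boundary function is a mixture of indicators of arcs centered at $-1$. An arc of half-length $\vartheta$ has harmonic measure $(2/\pi)\arctan\{(1+r)(1-r)^{-1}\tan(\vartheta/2)\}$ at $-r$. Therefore
$$\frac{d}{dr}h(-r)>0,\qquad 0\le r<1. \tag{7}$$

We need four lemmas. The first bounds the polynomials in $\mathcal P$.

**LEMMA 1.** *Let $V\in\mathcal P$.*

*(a) For $|z|\le1$, $|V(z)|\le\exp\{-\phi\operatorname{Re}h(z)+o(\phi)\}\|V\|_a$.*

*(b) The supremum of $|V(0)|$ over $\|V\|_a=1$ is $\exp\{-\phi h(0)+o(\phi)\}$.*

*(c) Fix $C_0$. For $1-C_0/\phi\le r\le1$ and $|\theta|\le\pi$, $|V(re^{i\theta})|\le k^Ce^{-\phi|\theta|/\pi}\|V\|_a$.*

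**Proof of Lemma 1:** By (1),
$$|V(z_j)|\le k\exp\{-\phi\operatorname{Re}h(z_j)\}\|V\|_a .$$
Also, by Parseval's identity, a polynomial of degree less than $k$ is bounded on the closed disc by $k^{1/2}$ times its maximum modulus over the $z_j$.

Fix $\epsilon>0$. Choose $r_0<1$ so that $h_1(z)=h(r_0z)$ satisfies $|\operatorname{Re}h_1-\operatorname{Re}h|\le\epsilon$ on the closed disc. Let $E_\pm$ be the Taylor polynomials of $\exp(\pm\phi h_1)$ of degree $\min(d,M)-1$. Since $h_1$ is analytic on a larger disc, the truncation errors on the closed unit disc are at most $\exp(C_\epsilon\phi-c_\epsilon k)$. For large $k$, $|E_\pm|$ is therefore within a factor $2$ of $|\exp(\pm\phi h_1)|$.

The polynomial $VE_+$ has degree less than $k$. The two facts above give
$$|V(z)|\le4k^{3/2}e^{2\epsilon\phi}\exp\{-\phi\operatorname{Re}h(z)\}\|V\|_a,$$
which proves (a). Next, $E_-\in\mathcal P$, $E_-(0)=e^{-\phi h(0)}$, and $\|E_-\|_a\le Ce^{\epsilon\phi}$ by (1). Together with (a), this proves (b).

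For (c), let
$$\Psi(z)=\prod_{m=1}^{\lceil\log_2\phi\rceil}\Big(\frac{1+z+\dots+z^{3\cdot2^m-1}}{3\cdot2^m}\Big)^{\lceil2^{1-m}\phi\rceil}.$$
This polynomial has nonnegative coefficients, $\Psi(1)=1$, and degree $O(\phi\log\phi)=o(k)$. Each fraction has modulus at most $1$ on the unit circle. The $m$th has modulus at most $1/3$ at $e^{i\vartheta}$ when $2^{-m}\le|\vartheta|/\pi\le2^{1-m}$. Hence
$$|\Psi(e^{i\vartheta})|\le\exp(1-\phi|\vartheta|/\pi),\qquad|\vartheta|\le\pi .$$

Use $|\vartheta/\pi|^\gamma\ge|\vartheta|/\pi$ and the triangle inequality on the circle. They show that $V(z)\Psi(ze^{-i\theta})$ is bounded at every $z_j$ by $Cke^{-\phi|\theta|/\pi}\|V\|_a$. Its degree is less than $k$. Evaluating it at $re^{i\theta}$ and using $\Psi(r)\ge r^{\deg\Psi}\ge k^{-C}$ proves (c). □

The second lemma describes how an error travels into the non-null region. Put $\rho_l=(l+1)\delta$ and $\rho_l'=(d-l)\delta$.

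**LEMMA 2.** *There are real numbers $y_k\sim y$ and $\kappa$, with $|\kappa|\asymp ye^{2\phi}/k$, such that the following holds with $\zeta=-e^{-y_k\delta}$. For $V\in\mathcal P$ and $0\le l<d$,*
$$|\Lambda_l(V)-\kappa\zeta^{l+1}V(\zeta)|\le\Big\{e^{o(\phi)}+e^{\phi+o(\phi\wedge y)}\big(e^{-2y\rho_l}+e^{-y_k\rho_l'}\big)\Big\}\|V\|_a .$$

**Proof of Lemma 2:** We first continue $a_j$ to complex arguments. Let $f(\omega)=\omega^{-2q}\exp(-2\alpha\omega^\gamma)$ for $\operatorname{Re}\omega>0$, and define
$$a(\omega)=\Big\{\frac{2\sin(\omega\delta/2)}{\delta}\Big\}^{2q}\sum_{m\ge0}\{f(mk+\omega)+f(mk+k-\omega)\}.$$
This function is analytic for $0<\operatorname{Re}\omega<k$, and $a(j)=a_j$ for $1\le j\le k-1$. It satisfies $a(k-\omega)=a(\omega)$ and $a(\bar\omega)=\overline{a(\omega)}$.

We locate its zeros in the rectangle
$$\mathcal R=\{1/2\le\operatorname{Re}\omega\le k-1/2,\ |\operatorname{Im}\omega|\le2y\}.$$
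In the right half-plane, $\operatorname{Re}(w^\gamma)\ge(\operatorname{Re}w)^\gamma$. Hence, for $\omega\in\mathcal R$ with $\operatorname{Re}\omega\le3N/2$, the terms with $m\ge1$ sum to $O(e^{-c\phi})|f(\omega)|$. With $Q(\omega)=f(k-\omega)/f(\omega)$,
$$a(\omega)=\Big\{\frac{\sin(\omega\delta/2)}{\omega\delta/2}\Big\}^{2q}e^{-2\alpha\omega^\gamma}\{1+Q(\omega)+O(e^{-c\phi})\}. \tag{8}$$
The first factor is bounded above and away from zero in modulus.

Since $4\alpha\gamma N^{\gamma-1}y=\pi$, Taylor expansion gives $Q(N+y\xi)\to e^{\pi\xi}$ locally uniformly in $\xi$. Also $\operatorname{Re}(w^{\gamma-1})\ge cN^{\gamma-1}$ on $\mathcal R$. Integrating this inequality along the horizontal segment from $\omega$ to $k-\bar\omega$ gives
$$|Q(\omega)|\le\exp\{-c(N-\operatorname{Re}\omega)/y\},\qquad \omega\in\mathcal R,\ \operatorname{Re}\omega\le N .$$

The zeros of $1+e^{\pi\xi}$ with $|\operatorname{Im}\xi|\le2$ are $\pm i$, and they are simple. By Hurwitz's theorem and the two symmetries, for large $k$ the function $a$ has exactly two zeros in $\mathcal R$. They are simple and have the form $N\pm iy_k$, with $y_k\sim y$. At these zeros $|a'|\asymp e^{-2\phi}/y$. Moreover, $a'$ is purely imaginary there, because $a$ is real on the line $\operatorname{Re}\omega=N$.

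The same two facts about $Q$ show that the last factor in (8) is bounded away from zero on the left half of $\partial\mathcal R$. By symmetry,
$$|a(\omega)|^{-1}\le C\exp\{2\alpha\min(|\omega|,|k-\omega|)^\gamma\},\qquad\omega\in\partial\mathcal R. \tag{9}$$

Next, put $z=e^{i\omega\delta}$ and integrate
$$\frac{z^{l+1}V(z)}{k\,a(\omega)(z^k-1)}$$
with respect to $\omega$ around $\partial\mathcal R$. Since $z^k=e^{2\pi i\omega}$, the poles at $1,\dots,k-1$ contribute $\Lambda_l(V)$ without its term $j=0$. That term is $O(\|V\|_a)$. The pole at $N+iy_k$ contributes $-\kappa\zeta^{l+1}V(\zeta)$, where
$$\kappa=\frac{2\pi i}{k\,a'(N+iy_k)(1-\zeta^k)} .$$
This number is real and has the stated order. It remains to bound the other pole and the contour integral.

On the upper half of the contour, the integrand has modulus at most
$$Ce^{-\rho_l\operatorname{Im}\omega}|V(z)|/\{k|a(\omega)|\}.$$
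On the lower half, use $V(z)=z^{M-1}V^*(1/z)$ and $k-M-l=d-l$. The modulus is then at most
$$Ce^{-\rho_l'|\operatorname{Im}\omega|}|V^*(1/z)|/\{k|a(\omega)|\}.$$
The same substitution and Lemma 1(c) bound the contribution of the pole at $N-iy_k$ by $k^Ce^{\phi-y_k\rho_l'}\|V\|_a$.

On the vertical sides, $\min(|\omega|,|k-\omega|)=o(N)$. By (9) and Lemma 1(a), these sides contribute at most $e^{o(\phi)}\|V\|_a$.

On the top side, put $v=|\operatorname{Re}\omega-N|/N$. Then (9) gives
$$|a(\omega)|^{-1}\le C\exp\{2\phi(1-v+2y/N)^\gamma\}.$$
Suppose $\gamma\ge1/2$. By concavity, this is at most $C\exp(2\phi-2\gamma\phi v)$. Lemma 1(c) gives $|V(z)|\le k^C\exp(-\phi+\phi v)\|V\|_a$. The product is at most $k^Ce^\phi\|V\|_a$.

Suppose instead $\gamma<1/2$, so that $\phi\wedge y=\phi$ for large $k$. Lemma 1(a) and the continuity of $\operatorname{Re}h$ give $|V(z)|\le\exp\{-\phi(1-v)^\gamma+o(\phi)\}\|V\|_a$. The product is at most $e^{\phi+o(\phi)}\|V\|_a$.

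In both cases the top side contributes at most $e^{\phi+o(\phi\wedge y)-2y\rho_l}\|V\|_a$. The bottom side is treated in the same way, with $V^*$ and $\rho_l'$. Since $y_k\le2y$, the lemma follows. □

The third lemma recovers $u_V$ on the non-null region from the values of $V$ and $V^*$ on the negative radius. Define
$$g(r,x)=\frac{(-1)^{q+1}}{\pi(1+r)^q\{1-(-r)^k\}}\,\frac{\partial^q}{\partial x^q}(r^x\sin\pi x).$$

**LEMMA 3.** *For $V\in\mathcal P$ and $0\le x\le L$,*
$$u_V(\delta x)=\int_0^{1-1/k}\{V(-r)g(r,x)\pm V^*(-r)g(r,L-x)\}\,dr+O(k^Ce^{-\phi})\|V\|_a, \tag{10}$$
*where the sign does not depend on $V$ or $x$. Consequently,*
$$\sup_{t\in S}|u_V(t)|\le\exp\{-\phi/(1+\gamma)+o(\phi)\}\|V\|_a . \tag{11}$$

**Proof of Lemma 3:** Write $u=u_V$. By the Cauchy–Schwarz inequality,
$$\sum_{|j|\ge N}|u_j|\le\Big(\sum_{|j|\ge N}\lambda_j\Big)^{1/2}\|V\|_a\le Ck^{1/2}e^{-\phi}\|V\|_a .$$
Also $\sum_{j'\equiv j}u_{j'}\mu_{j'}=a_j\hat c_j=k^{-1}z_jV(z_j)$. Up to the error allowed in (10), $u(\delta x)$ therefore equals
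$$k^{-1}\sum_{|j|<N}e^{ij\delta x}z_jV(z_j)/\mu_j .$$
This is the sum of the residues of
$$\frac{z^xV(z)}{z^k-1}\Big(\frac{\log z}{z-1}\Big)^q$$
in the plane cut along $(-\infty,0]$, with principal branches. The function is $O(|\log z|^q)$ at zero. Since $L-q+M-1=k-2$, it is $O(|z|^{-2}|\log z|^q)$ at infinity.

Apply the residue theorem in the cut plane with the disc $|z+1|\le1/k$ removed. This disc contains no $k$th root of unity other than possibly $-1$. On its boundary, $|z^k-1|\ge c$. Lemma 1(c), applied to $V$ or $V^*$, shows that the boundary circle contributes $O(k^Ce^{-\phi})\|V\|_a$.

On the two sides of the cut, $z^x(\log z)^q=\partial_x^q(r^xe^{\pm i\pi x})$ at $z=-r$. The two sides thus contribute $\int V(-r)g(r,x)\,dr$, taken over $r>0$ with $|r-1|\ge1/k$. On the part $r>1$, substitute $1/r$ for $r$. This gives the second term of (10), with upper limit $k/(k+1)$. By Lemma 1(c), changing that limit to $1-1/k$ stays within the error term. This proves (10).

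Finally, $|g(r,x)|\le C(1+|\log r|)^q$ for $r\le1-1/k$ and $x\ge0$. Thus (11) follows from Lemma 1(a) and (7). □

For the lower bound we use the theory of orthogonal polynomials on the unit circle (Simon (2005), Theorems 1.7.1 and 2.2.7). Let $\Phi^*$ be the orthonormal polynomial of degree $M-1$ for $\|\cdot\|_a$, with positive leading coefficient, and let $\Phi$ be its reversal. The underlying measure is symmetric and has $k>M$ support points. Hence $\Phi$ is real and has no zeros in the closed disc, and $|\Phi^*|\le|\Phi|$ there.

The reproducing kernel of $\mathcal P$ is given by the Christoffel–Darboux formula
$$K(z,\xi)=\frac{\Phi(z)\Phi(\xi)-z\xi\,\Phi^*(z)\Phi^*(\xi)}{1-z\xi},\qquad -1<\xi<1. \tag{12}$$
In particular, $\Phi$ is positive on $[-1,1]$, $K(0,0)=\Phi(0)^2$, and
$$|V(\xi)|\le K(\xi,\xi)^{1/2}\|V\|_a\le(1-\xi^2)^{-1/2}\Phi(\xi)\|V\|_a,\qquad V\in\mathcal P. \tag{13}$$

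**LEMMA 4.** *Assume $A_2$ and $A_3$. Let $V\in\mathcal P$ depend on $k$, with $\|V\|_a\le k$. Suppose that, uniformly for $0\le r\le1/2$,*
$$V(-r)=\Phi(-r)\{1+O(r)+o(1)\},\qquad |V^*(-r)|\le C\Phi(-r).$$
*Then $|\langle\beta,u_V\rangle|=\exp\{-\phi/(1+\gamma)+o(\phi)\}$.*

**Proof of Lemma 4:** We first find the shape of $\Phi$ near zero. By Lemma 1(b), $\Phi(0)=\exp\{-\phi h(0)+o(\phi)\}$. The analytic function $\phi^{-1}\log\Phi+h$ therefore tends to zero at the origin. By Lemma 1(a), its real part is at most $o(1)$ on the disc. The Borel–Carathéodory inequality shows that its derivative tends to zero uniformly on $|z|\le1/2$. Put $m_k=-h'(0)\phi$, which is positive by (7). Using (7) again, we obtain
$$\Phi(-r)\le\Phi(0)e^{-c\phi r}\quad(0\le r\le1/2),\qquad \frac{\Phi(-w/m_k)}{\Phi(0)}\to e^{-w}\quad(w>0). \tag{14}$$

Next, define
$$J(r)=\int_0^L\beta(\delta x)g(r,x)\,dx,\qquad J^*(r)=\int_0^L\beta(\delta L-\delta x)g(r,x)\,dx .$$
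By Lemma 1(a) and (7), the range $r>1/2$ in (10) contributes $O(e^{-c\phi})\Phi(0)$. So does the error term. Hence
$$k\langle\beta,u_V\rangle=\int_0^{1/2}\{V(-r)J(r)\pm V^*(-r)J^*(r)\}\,dr+O(e^{-c\phi})\Phi(0). \tag{15}$$

Let $H=\log(1/r)$. For $r\le1/2$, Leibniz's rule gives
$$|g(r,v/H)|\le CH^{q-1}(1+v)e^{-v},$$
and $H^{1-q}g(r,v/H)\to(q-v)e^{-v}$ as $r\to0$, uniformly in $k$.

By $A_2$ and $A_3$, $|\beta(t)|\le Ct^p$ on $[0,L\delta]$. Since $L\delta\ge\ell$, we also have $|\beta(L\delta-t)|\le\varepsilon(t)t^p$ almost everywhere on that interval, for a bounded nondecreasing function $\varepsilon$ with $\varepsilon(0+)=0$. Substituting $x=v/H$ gives, uniformly for $r\le1/2$,
$$J(r)=O(\delta^pH^{q-p-2}),\qquad J^*(r)=o(\delta^pH^{q-p-2}).$$
When $k\to\infty$ and $r\to0$, dominated convergence gives
$$\frac{J(r)}{\delta^pH^{q-p-2}}\to b\int_0^\infty(q-v)v^pe^{-v}dv=b(q-1-p)\int_0^\infty v^pe^{-v}dv=:b_1 .$$
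By $A_3$, $b_1\ne0$.

Finally, substitute $r=w/m_k$ in (15). The ratio $H/\log m_k$ tends to one. Both it and its reciprocal are at most $C(1+|\log w|)$. By (14) and dominated convergence,
$$k\langle\beta,u_V\rangle\sim b_1\delta^p\,m_k^{-1}(\log m_k)^{q-p-2}\,\Phi(0).$$
The factor multiplying $\Phi(0)$ has modulus $e^{O(\log k)}$, so the lemma follows. □

**Proof of Theorem 2:** Exactly $q$ B-splines are nonzero on a knot interval, and they are linearly independent there. By (6), $D_k(t)$ is therefore comparable to the largest of the $q$ corresponding numbers $|\langle\beta,u_{V_l}\rangle|$, with constants depending only on $q$.

Let $l$ be one of these indices. If $0\le l<d$, then $\rho_l$ and $\rho_l'$ are at least $\rho(t)-q\delta$. Lemma 2, Lemma 1(c), and $y\delta\to0$ give
$$\|V_l\|_a\le e^{o(\phi)}\{1+e^{\phi-y_k\rho(t)}\}.$$
For any other such $l$, we have $\rho(t)\le q\delta$, and the same bound follows from (3). Combining it with (11),
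$$D_k(t)\le\|\beta\|_1\exp[G_k-\min\{y_k\rho(t),\phi\}+o(\phi)].$$
Since $y_k\sim G_k/W_k$ and $\phi=(1+1/\gamma)G_k$, Part (i) is proved.

Next, take $l=\lfloor t_k/\delta\rfloor$ and put $\tau=\kappa\zeta^{l+1}\Phi(\zeta)$. Lemma 1(c) gives $\Phi(\zeta)\le k^Ce^{-\phi}$. For the reverse bound, apply (13) to the constant polynomial $1$. Its norm is at most $Ce^\phi$, and $1-\zeta^2\asymp1/\phi$. Thus $\Phi(\zeta)\ge k^{-C}e^{-\phi}$, and
$$|\tau|=\exp\{\phi-y_k\rho_l+O(\log k)\}. \tag{16}$$

The conditions on $t_k$ imply that, for large $k$,
$$c(\phi\wedge y)\le y\rho_l\le(1-c)\phi,\qquad \rho_l'-\rho_l\ge c .$$
Each of the three error terms in Lemma 2 is therefore $o(|\tau|)$. The representer of $V\mapsto V(\zeta)$ is $K(\cdot,\zeta)$, so
$$V_l/\tau=U+U_1,\qquad U=K(\cdot,\zeta)/\Phi(\zeta),\qquad \|U_1\|_a=o(1).$$

We check that $V_l/\tau$ satisfies the conditions of Lemma 4. By (13), $\|U\|_a=O(\phi^{1/2})$. By (12) and $|\Phi^*|\le|\Phi|$, we have $U(-r)=\Phi(-r)\{1+O(r)\}$ for $r\le1/2$. Reversing (12) gives
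$$U^*(z)=\frac{z\Phi^*(z)\Phi(\zeta)-\zeta\Phi(z)\Phi^*(\zeta)}{(z-\zeta)\Phi(\zeta)} .$$
Since $\zeta\to-1$, it follows that $|U^*(-r)|\le C\Phi(-r)$ for $r\le1/2$. By (13), both $U_1(-r)$ and $U_1^*(-r)$ are $o(1)\Phi(-r)$, uniformly on that range.

Lemma 4 and (16) now give
$$\log|\langle\beta,u_{V_l}\rangle|=\phi-y_k\rho_l-\frac{\phi}{1+\gamma}+o(\phi)=G_k(1-t_k/W_k)+o(G_k). \tag{17}$$
Part (i) supplies the matching upper bound for $D_k(t_k)$. Part (ii) is proved.

Finally, (3), (6), and (11) give $\|P_O\beta-P_F\beta\|_\infty\le\exp\{G_k+o(G_k)\}$. On a knot interval this spline is a polynomial of degree less than $q$, so $\|P_O\beta-P_F\beta\|_1\ge ck^{-1}D_k(t)$ for every $t$. Apply Part (ii) with $t_k=\eta\min(1,W_k)$, and then let $\eta\downarrow0$. Since $\|P_F\beta-\beta\|_1$ is bounded by (4), Part (iii) is proved. □

**Proof of Remark 1:** Take $l$ as in (17). The set of $x$ for which
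$$|\langle\beta_0+x\beta_1,u_{V_l}\rangle|\le k^{-2}|\langle\beta_1,u_{V_l}\rangle|$$
has length $2k^{-2}$ for large $k$. By the Borel–Cantelli lemma, the lower bound in (17) holds for almost every $x$. The upper bounds do not use $A_3$. For Part (iii), let $\eta$ decrease to zero along a countable sequence. □

**Proof of Theorem 3:** Suppose $\xi$ is normal with mean $m$, $|m|\ge4$, and any positive variance. Its density is at most $C/|m|$ on $[-|m|/2,|m|/2]$. Therefore
$$\Pr(|\xi|\le|m|^{1/2})\le C|m|^{-1/2}. \tag{18}$$
For each fixed $k$, the estimator $\hat\beta_O$ is conditionally Gaussian with mean $P_O\beta$. Thus (18) applies to linear functionals of $\hat\beta_O-\beta$, whatever the value of $n$.

Take $\xi=\langle\hat\beta_O-\beta,\operatorname{sign}(P_O\beta-\beta)\rangle$. Its conditional mean is $\|P_O\beta-\beta\|_1$, and $|\xi|\le\|\hat\beta_O-\beta\|_1$. By Theorem 2(iii), the bounds in (18) are summable in $k$. Hence there is a $k_1$, independent of $n$, with the following property: with probability at least $1-\epsilon$, we have $\|\hat\beta_O-\beta\|_1\ge1$ simultaneously for all $k_1\le k\le n$.

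Every element of $O_k$ is a multiple of $t^{q-1}$ just to the right of zero. By $A_3$, $\beta$ is therefore at a positive $L^1$ distance from each of the finitely many spaces $O_k$ with $k_0\le k<k_1$. Part (i) is proved.

For Part (ii), Theorem 2(ii) and (4) give, for all large $k$, a nonrandom point $t_k'$ in the knot interval containing $t$ such that $|P_O\beta(t_k')-\beta(t_k')|\ge e^{c\phi}$. Apply (18) to $\xi=\hat\beta_O(t_k')-\beta(t_k')$ and sum over $k\ge k_1$. The sum tends to zero as $k_1\to\infty$, and $\Pr(\hat k<k_1)\to0$ for each $k_1$. Part (ii) is proved.

For Part (iii), Theorem 1 and Theorem 2(i) give
$$|P_O\beta(t)-\beta(t)|\le Ck^{1/2-\nu}+Ce^{-c\phi}.$$
By (5), the variance is $n^{-1/2+o(1)}$ when $k=k_n$. Part (iii) is proved. □

## References

Adcock, B., Platte, R. B. and Shadrin, A. (2019). Optimal sampling rates for approximating analytic functions from pointwise samples. *IMA J. Numer. Anal.* **39**, 1360–1390.

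Blundell, R., Chen, X. and Kristensen, D. (2007). Semi-nonparametric IV estimation of shape-invariant Engel curves. *Econometrica* **75**, 1613–1669.

Cardot, H. and Johannes, J. (2010). Thresholding projection estimators in functional linear models. *J. Multivariate Anal.* **101**, 395–408.

Comte, F. and Johannes, J. (2010). Adaptive estimation in circular functional linear models. *Math. Methods Statist.* **19**, 42–63.

Ghiglietti, A., Ieva, F., Paganoni, A. M. and Aletti, G. (2017). On linear regression models in infinite dimensional spaces with scalar response. *Statist. Papers* **58**; arXiv:1502.00412.

Huang, J. Z. (2003). Local asymptotics for polynomial spline regression. *Ann. Statist.* **31**, 1600–1635.

James, G. M., Wang, J. and Zhu, J. (2009). Functional linear regression that's interpretable. *Ann. Statist.* **37**, 2083–2108.

Kindermann, S. (2016). Projection methods for ill-posed problems revisited. *Comput. Methods Appl. Math.* **16**; arXiv:1507.03364.

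Lin, Z., Cao, J., Wang, L. and Wang, H. (2017). Locally sparse estimator for functional linear regression models. *J. Comput. Graph. Statist.* **26**, 306–318.

Natterer, F. (1977). Regularisierung schlecht gestellter Probleme durch Projektionsverfahren. *Numer. Math.* **28**, 329–341.

Nevai, P. and Totik, V. (1989). Orthogonal polynomials and their zeros. *Acta Sci. Math. (Szeged)* **53**, 99–104.

Platte, R. B. (2011). How fast do radial basis function interpolants of analytic functions converge? *IMA J. Numer. Anal.* **31**, 1578–1597.

Platte, R. B. and Driscoll, T. A. (2005). Polynomials and potential theory for Gaussian radial basis function interpolation. *SIAM J. Numer. Anal.* **43**, 750–766.

Platte, R. B., Trefethen, L. N. and Kuijlaars, A. B. J. (2011). Impossibility of fast stable approximation of analytic functions from equispaced samples. *SIAM Rev.* **53**, 308–318.

Schumaker, L. L. (2007). *Spline Functions: Basic Theory*. 3rd edition. Cambridge University Press.

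Seidman, T. I. (1980). Nonconvergence results for the application of least-squares estimation to ill-posed problems. *J. Optim. Theory Appl.* **30**, 535–547.

Simon, B. (2005). *Orthogonal Polynomials on the Unit Circle, Part 1*. American Mathematical Society.

Zhou, J., Wang, N.-Y. and Wang, N. (2013). Functional linear model with zero-value coefficient function at sub-regions. *Statist. Sinica* **23**, 25–50, and online supplement.
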